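# Quantifying the price of attribute noise in concept learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many observations are needed to learn a conjunction of $s$ clauses of width at most $r$ on $n$ Boolean attributes when every observed attribute is flipped independently at a known constant rate between $0$ and $1/2$. The distribution is arbitrary, and the error $\epsilon$ is measured on uncorrupted instances. For every fixed $r$ the answer is $M^2/\epsilon^2$, where $M=\min\{n^r,s^2/\epsilon^2\}$. A polynomial time algorithm attains this bound. The matching lower bound holds for all algorithms, provided that $\epsilon$ is below a constant and that $n$ and $s$ are at least polylogarithmic in $1/\epsilon$. Thus, when attributes are plentiful, noise changes the sample size from about $s/\epsilon$ to about $s^4/\epsilon^6$, with exponents that do not depend on the width. We also obtain these exponents for conjunctive concepts with internal disjunction on tree-structured and linear attributes, under known replacement noise and with at most an extra factor of the largest term size.

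**Introduction**

Haussler [H86] measured the bias of a learner by the Vapnik-Chervonenkis dimension of its hypotheses, and showed that a preference for short conjunctions is a very strong bias. His greedy covering algorithm learns a conjunction of $s$ terms from about $s/\epsilon$ observations, and the number of attributes enters only through logarithms. His first open problem asks for an analysis that applies to noisy data of the kind studied by Quinlan [Q86], in which the attribute values themselves may be wrong. We determine what the preference for short conjunctions is worth in that setting.

We use Valiant's model [V84] with the attribute noise of Shackelford and Volper [SV88]. An instance $x\in\{0,1\}^n$ is drawn from an unknown distribution and given its label $y$ by the target concept. The learner sees the *observation* $(z,y)$, where $z$ is obtained by flipping each bit of $x$ independently with a known probability $\nu$. The *error* of a hypothesis is the probability that it misclassifies the uncorrupted instance $x$.

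For fixed width and noise rate, our results address both of Haussler's performance measures.

1. *Convergence rate.* Theorem 1 gives upper and lower bounds that agree up to logarithms, for small $\epsilon$ and for $n$ and $s$ at least polylogarithmic in $1/\epsilon$. In this range, knowing that the target is short is essentially worthless until $s$ falls below $\epsilon n^{r/2}$. Below that point the sample size is about $s^4/\epsilon^6$, for plain conjunctions and for every larger fixed width.
2. *Computational efficiency.* The upper bound is attained in polynomial time, by a hypothesis of the same width as the target. The lower bound allows unlimited computation and arbitrary hypotheses. Any trade-off between the two measures is therefore confined to the logarithms.

The closest earlier algorithm is that of [SV88], which handles fixed width with a sample size polynomial in $n^r$. Goldman and Sloan [GS95] learn conjunctions at an unknown common noise rate, and show that unknown unequal rates can make learning impossible. Decatur and Gennaro [DG95] simulate statistical queries under attribute noise and apply this to conjunctions with few relevant attributes. Their simulation has a cost exponential in the number of attributes that a query inspects. Other work assumes the uniform distribution [BJT03], or produces a list of hypotheses under independence assumptions [CGJWX20]. Our lower bound builds on the moment matching used for population recovery [DOS17], [PSW17].

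## 1. Quantifying the price of noise

Fix $r\ge1$ and $0<\nu<1/2$. Except in Theorem 2, constants may depend on $r$ and $\nu$. Logarithms are to base 2, $n\ge2$, and arithmetic operations have unit cost.

A *pattern* is a set of at most $r$ literals on distinct attributes. An instance *matches* a pattern if it makes all of these literals true. A clause of width at most $r$ excludes exactly the instances that match one pattern. Let $\mathrm{CNF}(n,r,s)$ be the class of concepts defined by excluding at most $s$ patterns. Its dimension is $O(s\log n)$, and $r=1$ gives the pure conjunctive concepts. Put

$$M=\min\{n^r,\ s^2/\epsilon^2\}.$$

**Theorem 1.** There is a constant $C=C(r,\nu)$ with the following properties.

(a) There is an algorithm that, given $s$, $\nu$ and $\epsilon,\delta\in(0,1)$, takes at most

$$\frac{CM^2}{\epsilon^2}\log\frac n\delta \tag{1}$$

observations and runs in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. For every target in $\mathrm{CNF}(n,r,s)$ and every distribution, with probability at least $1-\delta$ it returns a conjunction of clauses of width at most $r$ with error at most $\epsilon$.

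(b) Suppose that $\epsilon\le1/C$ and $n,s\ge C\log^{14}(1/\epsilon)$. Any algorithm that achieves error at most $\epsilon$ with probability at least $7/8$, for every such target and distribution, needs a sample of size at least

$$\frac{M^2}{C\epsilon^2\log^{14r}(M/\epsilon)}. \tag{2}$$

We prove (b) here and (a) in Section 2. The idea of (b) is to hide the target's patterns among nearly $M$ candidates, so that the negative observations say almost nothing about which candidates matter. The learner must then decide, for most candidates, whether excluding them is safe. Each decision requires detecting a probability of about $\epsilon/M$ through the noise.

For a signed measure $\mu$ on a Boolean cube, let $\|\mu\|$ be its $\ell_1$ norm and $\tilde\mu$ its image under the noise. Noise does not increase the norm, and it acts separately on the factors of a product measure. Write $\Delta_x$ for the point mass at $x$, and $\pi_q$ for the law of independent bits that equal 1 with probability $q$. Let

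$$a_0=\frac{1-2\nu}{\sqrt{\nu(1-\nu)}},\qquad a=\max\{1,a_0\}.$$

**Lemma 1.** For every integer $t\ge1$ there are $u_0,\dots,u_t\in[1,2t^2]$ and reals $\alpha_0,\dots,\alpha_t$, with $\sum\alpha_i=1$ and $\sum|\alpha_i|\le4$, such that on $d$ attributes

$$\Big\|\tilde\Delta_0-\sum_i\alpha_i\tilde\pi_{pu_i}\Big\|\le2^{-t}$$

whenever $0\le p\le1/(2t^2)$ and $100a^2p^2dt^3\le1$.

*Proof.* Let the $u_i$ be the extremal points of the Chebyshev polynomial of degree $t$, moved affinely to $[1,1+t^2]$. Let $\alpha_i$ be the value at 0 of the Lagrange basis polynomial for $u_i$. Then $\sum\alpha_i=1$, and $\sum\alpha_iu_i^j=0$ for $1\le j\le t$. The $\alpha_i$ alternate in sign, so $\sum|\alpha_i|$ is the value of the Chebyshev polynomial at $1+2/t^2$. Since $1+2/t^2\le\cosh(2/t)$, this value is at most $\cosh2<4$.

The density of $\tilde\pi_q$ with respect to $\tilde\Delta_0$ is $\prod_k(1+a_0q\chi_k)$, where $\chi_k=(z_k-\nu)/\sqrt{\nu(1-\nu)}$. The products of distinct $\chi_k$ are orthonormal under $\tilde\Delta_0$. By the Cauchy-Schwarz inequality, the square of the norm in the lemma is at most

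$$\sum_{j>t}\binom dj(ap)^{2j}\Big(\sum_i\alpha_iu_i^j\Big)^2\le16\sum_{j>t}(4e\,a^2p^2dt^3)^j\le16\sum_{j>t}9^{-j}\le4^{-t}.\qquad\square$$

*Proof of Theorem 1(b).*

*Parameters.* With $c>0$ a sufficiently small constant, put

$$t=\lceil2\log(M/\epsilon)\rceil,\qquad N=\lfloor cM^{1/r}/t^7\rfloor,\qquad n_0=\lceil100a^2t^5\rceil,$$

$$k=\min\{\lfloor s/2\rfloor,N^r\},\qquad p=\frac1{10a\sqrt{(r+1)Nt^3}},\qquad\omega=8\epsilon.$$

We have both $t=O(\log(n/\epsilon))$ and $t=O(\log(s/\epsilon))$. So, once $c$ is fixed, a sufficiently large $C$ makes $N/t^7$ exceed any desired constant. It also gives

$$n_0\le\tfrac12\min\{n,s\},\qquad(r+1)N\le\tfrac n2,\qquad(N+1)^r\le M<2^t,\qquad\omega\le\tfrac1{768},$$

and

$$p\le\frac1{2t^2},\qquad pN\ge2rt,\qquad kp^r\ge256\,\omega(rt)^{r+1}. \tag{3}$$

To check the last inequality when $k=\lfloor s/2\rfloor$, note that $k/\omega\ge\sqrt M/24$. Hence

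$$kp^r/\omega\ge\tfrac1{24}\big(100a^2(r+1)c\big)^{-r/2}t^{2r},$$

which is enough for small $c$. When $k=N^r$, we have $kp^r=\big(N/(100a^2(r+1)t^3)\big)^{r/2}$, which is enough for large $N/t^7$.

*The targets.* We use $n_0$ *guard* attributes and $(r+1)N$ *main* attributes, and set all others to 0. The main attributes form $r$ groups. The first group is indexed by $\mathbb Z_N\times\{0,1\}$ and the others by $\mathbb Z_N$.

For $w\in\mathbb Z_N^r$ and $b\in\{0,1\}$, let $T_{w,b}$ be the pattern of positive literals that takes attribute $(w_1,b)$ from the first group and attribute $w_j$ from group $j\ge2$. Let $e_{w,b}$ be the instance in which exactly these $r$ attributes are 1. It matches no other pattern of this form.

Choose $J_0\subseteq\mathbb Z_N^r$ of size $k$ such that, for $1\le j\le r$, at most $2k/N^j+t$ of its members agree with any prescribed values in $j$ coordinates. To see that such a set exists, choose it uniformly. Each of these counts $X$ is hypergeometric, so $\mathbb E2^X\le\exp(k/N^j)$ by Hoeffding's comparison with sampling with replacement [Ho63]. Each constraint therefore fails with probability at most $2^{-t}$, and there are fewer than $(N+1)^r<2^t$ constraints.

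Let $J$ be a uniformly random translate of $J_0$. Independently, let $\theta_w$, for $w\in\mathbb Z_N^r$, be independent fair bits. Put $\mathcal K=\{T_{w,\theta_w}:w\in J\}$. The target excludes an instance if some guard is 1 or if the instance matches a pattern of $\mathcal K$. It has $n_0+k\le s$ clauses.

*The negative instances.* Let $H$ be uniform on $\{e_{w,\theta_w}:w\in J\}$. We construct a signed measure that looks like $H$ after noise, but is supported where some guard is 1.

On the guards, apply Lemma 1 with $p_0=1/(10a\sqrt{n_0t^3})$. Since $p_0n_0\ge t$, each $\pi_{p_0u_i}$ gives the zero vector probability at most $2^{-t}$. Let $G_i$ be $\pi_{p_0u_i}$ conditioned on being nonzero. The conditioning changes each measure by at most $2\cdot2^{-t}$ in norm, so

$$\Big\|\tilde\Delta_0-\sum_i\alpha_i\tilde G_i\Big\|\le9\cdot2^{-t}. \tag{4}$$

On the main attributes, put $q_i=pu_i$. Define a law $U_i$ by choosing a uniform pattern of $\mathcal K$, setting its attributes to 1, and drawing the others from $\pi_{q_i}$. If $Z(x)$ counts the patterns of $\mathcal K$ that $x$ matches, then $U_i$ has density $Z/(kq_i^r)$ with respect to $\pi_{q_i}$.

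Suppose that at most $rt$ attributes are forced to 1 and the rest follow $\pi_{q_i}$. Classify the patterns by the number $j$ of forced attributes that they contain. By (3), the expectation of $Z$ is at most

$$kq_i^r+\sum_{j=1}^r(rt)^j\Big(\frac{2k}{N^j}+t\Big)q_i^{r-j}\ \le\ 3kq_i^r+(rt)^{r+1}=:\Lambda_i.$$

Expanding $Z^t$ and conditioning on one pattern at a time now gives $\mathbb E_{U_i}Z^t\le\Lambda_i^t$. Thus $U_i(Z>2\Lambda_i)\le2^{-t}$. Let $U_i'$ be $U_i$ conditioned on $Z\le2\Lambda_i$. Its density with respect to $\pi_{q_i}$ is at most

$$\frac{4\Lambda_i}{kq_i^r}\le12+\frac{4(rt)^{r+1}}{kp^r}\le\frac1{32\omega}. \tag{5}$$

Define

$$S=\sum_{i,j}\alpha_i\alpha_j\,U_i'\otimes G_j,\qquad R=\frac1{32}\sum_{i,j}|\alpha_i\alpha_j|\,\pi_{q_i}\otimes G_j,\qquad D^-=R+\omega(H-S).$$

By (5), $R-\omega S\ge0$, so $D^-$ is nonnegative. It is supported on negative instances, and its mass is $\|R\|\le1/2$. The measure $R$ depends on neither $J$ nor $\theta$.

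Apply Lemma 1 to the main attributes outside each chosen pattern, and allow for the conditioning as in (4). This shows that $\sum\alpha_i\tilde U_i'$ is within $9\cdot2^{-t}$ of the marginal of $\tilde H$ on the main attributes. Together with (4), this gives $\|\tilde H-\tilde S\|\le(4\cdot9+9)2^{-t}$. Therefore

$$\|\tilde D^--\tilde R\|\le2^{-t}. \tag{6}$$

*The positive instances.* Put $\eta=\omega/N^r$ and

$$D^+=\eta\sum_{w\in\mathbb Z_N^r}\Delta_{e_{w,1-\theta_w}}+(1-\|R\|-\omega)\Delta_0.$$

This measure is supported on positive instances, does not depend on $J$, and gives the origin mass at least $1/4$. The distribution on instances is $D^++D^-$.

*The error.* Suppose that the learner takes $m\le m_0:=1/(16(1+a^2)^r\eta^2)$ observations. Consider the *ideal* experiment, in which the negative observations follow $\tilde R$ in place of $\tilde D^-$. By (6), this changes the probability of any event by at most $m2^{-t}\le1/1024$.

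The error of a hypothesis $h$ is at least

$$\mathcal E=\frac\omega k\sum_{w\in J}1[h(e_{w,\theta_w})=1]+\eta\sum_w1[h(e_{w,1-\theta_w})=0],$$

and $0\le\mathcal E\le2\omega$. In the ideal experiment $J$ is independent of $(\theta,h)$, and it contains each $w$ with probability $k/N^r$. Hence $\mathbb E\,\mathcal E=\eta\sum_w\mathbb E\,\ell_w$, where

$$\ell_w=1[h(e_{w,\theta_w})=1]+1[h(e_{w,1-\theta_w})=0].$$

Fix all of $\theta$ except $\theta_w$. An instance $x$ with $r$ ones satisfies $\sum_z\tilde\Delta_x(z)^2/\tilde\Delta_0(z)=(1+a_0^2)^r$. Because of the mass at the origin, the two possible laws of one ideal observation have $\chi^2$ divergence at most $8(1+a^2)^r\eta^2$. The two laws of the whole sample therefore have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For any fixed $h$, the values of $\ell_w$ under $\theta_w=0$ and $\theta_w=1$ add up to 2. As in Assouad's method [A83], it follows that $\mathbb E\,\ell_w\ge1/2$. So $\mathbb E\,\mathcal E\ge\omega/2$. Since $\mathcal E\le2\omega$, we have $\mathcal E>\omega/8=\epsilon$ with probability at least $3/16$.

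In the real experiment this probability still exceeds $1/8$, so the learner fails for some fixed $J$ and $\theta$. Finally, $m_0=\Omega(N^{2r}/\epsilon^2)$, which gives (2). $\square$

## 2. Application: greedy covering with noisy attributes

For a literal $u$, put $\hat u=(u(z)-\nu)/(1-2\nu)$. For a pattern $T$, put $\hat T=\prod_{u\in T}\hat u$. This statistic is bounded, and its mean given $x$ is the indicator that $x$ matches $T$. Thus $y\hat T$ is an unbiased estimate of the *cost*

$$f(T)=\Pr[\,y=1\text{ and }x\text{ matches }T\,].$$

The target's patterns have cost 0. Let $P\le(2n+1)^r$ be the number of patterns.

*Algorithm 1. (elimination algorithm, essentially that of [SV88])*

1. Estimate the cost of every pattern to within $\epsilon/(2P)$.
2. Exclude every pattern whose estimate is at most $\epsilon/(2P)$.

If the estimates are accurate, all of the target's patterns are excluded, and each excluded pattern costs at most $\epsilon/P$. By Hoeffding's inequality, $O(n^{2r}\epsilon^{-2}\log(n/\delta))$ observations suffice. This proves Theorem 1(a) when $M=n^r$.

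To do better we must exclude fewer patterns. The greedy method of [H86] credits a new term with the observations that it is the first to eliminate. Under noise we cannot tell which term is first. We will instead let an instance give credit several times, while keeping its total credit small.

Let $\mathcal T$ be any family of sets of instances, with cost $f(T)=\Pr[y=1,\ x\in T]$. Suppose that the negative instances form a union of at most $s$ members of $\mathcal T$. A *credit rule with constant $K$* assigns to each list $T_1,\dots,T_l$ from $\mathcal T$ a possibly randomized statistic $F(T_1,\dots,T_l)$ of the noisy instance. Writing $\phi_l(x)=\mathbb E[F(T_1,\dots,T_l)\mid x]$, we require the following for every list $T_1,\dots,T_L$ and every $x$.

**(C1)** $\phi_l(x)\ge0$, and $\phi_l(x)\ge1/2$ if $T_l$ is the first set in the list that contains $x$.

**(C2)** $\phi_1(x)+\dots+\phi_L(x)\le K\sqrt L$.

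Put $\gamma=\epsilon/(12s)$ and $\lambda=2K^2/(\gamma\epsilon)$.

*Algorithm 2. (greedy algorithm with a credit rule)*

1. Estimate $f(T)$ to within $\gamma/(2\lambda)$ for all $T\in\mathcal T$.
2. Begin with the empty list, and do the following at most $\lfloor K^2/\gamma^2\rfloor+1$ times.
   a. Given the current list $T_1,\dots,T_{l-1}$, use fresh observations to estimate the *gain* $g(T)=\mathbb E\,F(T_1,\dots,T_{l-1},T)$ to within $\gamma/2$ for all $T$.
   b. Find $T$ maximizing the estimate of $g(T)-\lambda f(T)$. Append $T$ if this estimate exceeds $2\gamma$, and otherwise leave the loop.
3. Return the complement of the union of the list.

**Lemma 2.** If all estimates have the stated accuracy, Algorithm 2 has error at most $\epsilon$.

*Proof.* When $T_l$ is appended, its gain is at least $\gamma+\lambda f(T_l)$. After $L$ sets have been appended, (C2) gives

$$L\gamma+\lambda\sum_{l\le L}f(T_l)\le K\sqrt L.$$

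Hence $L\le K^2/\gamma^2$, and the loop ends through the test in step 2b. Also $\sum f(T_l)\le K^2/(\gamma\lambda)=\epsilon/2$, which bounds the error on positive instances.

At the end, each of the target's sets has cost 0 and therefore gain at most $3\gamma$. By (C1), the part of it outside the listed sets has probability at most $6\gamma$. The error on negative instances is thus at most $6s\gamma=\epsilon/2$. $\square$

We first apply this to the concept classes of [H86]. Each attribute is now tree-structured or linear. A *term of size at most $v$* restricts one attribute to a union of at most $v$ subtrees or intervals. Conjunctions of such terms are the internal disjunctive concepts, and $v=1$ gives the pure conjunctive ones.

For these attributes we use *replacement noise*. Independently for each $i$, with known probability $\nu_i<1$, the value of attribute $i$ is replaced by a draw from a known distribution $Q_i$. We allow $Q_i$ to produce an extra symbol meaning "missing". Put $B=\max_i1/(1-\nu_i)$.

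**Theorem 2.** Under replacement noise and any distribution, conjunctions of at most $s$ terms of size at most $v$ can be learned to error $\epsilon$, with probability at least $1-\delta$, from

$$O\!\left(\frac{B^6s^4}{\epsilon^6}\Big(v+\log\frac{ns}\delta\Big)\right) \tag{7}$$

observations, where the constant is absolute. The hypothesis is a conjunction of terms of size at most $v$. The time is polynomial in (7), $n$ and the sizes of the trees, provided that $Q_i$ can be evaluated on an interval or a leaf at unit cost. The same bounds hold for pure disjunctive concepts with at most $s$ terms.

*Proof.* Let $\mathcal T$ consist of the sets $\{x:x_i\in E\}$, where $E$ is the set of values rejected by a term of size at most $v$. For any set $E$ of values of attribute $i$, put

$$[E]_i=\frac{1[z_i\in E]-\nu_iQ_i(E)}{1-\nu_i}.$$

Given $x$, this has mean $1[x_i\in E]$ and variance at most $B^2/4$. It vanishes when $E$ is empty. We estimate costs by averaging $y[E]_i$.

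Suppose that $T_l=\{x:x_i\in E\}$. Let $A_j$ be the set of values of attribute $j$ rejected by $T_1,\dots,T_{l-1}$. Define

$$Y=\sum_{j\ne i}[A_j]_j,\qquad F=[E\setminus A_i]_i\cdot1[Y\le B\sqrt l\,].$$

Given $x$, the two factors of $F$ are independent, and $Y$ has variance at most $lB^2/4$. Thus

$$\phi_l(x)=1[x_i\in E\setminus A_i]\,\Pr[Y\le B\sqrt l\mid x].$$

If $T_l$ is the first set containing $x$, then $Y$ has mean 0, and Chebyshev's inequality gives (C1).

For (C2), the steps at which $x_i\in E\setminus A_i$ involve distinct attributes. At the $k$th such step $Y$ has mean $k-1$. Let $\rho=2+4B\sqrt L$. For $k\ge\rho$, the event $Y\le B\sqrt l$ requires a deviation of at least $k/4$, so it has probability at most $\rho^2/(4k^2)$. The total credit is at most $\rho+\rho/2\le9B\sqrt L$. We may therefore take $K=9B$.

Subtrees are intervals in a depth-first order of the leaves. So on one attribute the sets $E$ have dimension at most $2v$, and intersecting them with a fixed event does not raise the dimension. All probabilities in a class of dimension $d$ can be estimated to within $\alpha$, with failure probability $\delta'$, from $O((d+\log(1/\delta'))/\alpha^2)$ observations [T94]. Each cost and each gain is a linear combination of two such probabilities, with coefficients at most $B$ in absolute value.

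Step 1 needs accuracy $\gamma^2\epsilon/(4K^2)$, so a union bound over the attributes gives (7). All rounds of step 2 together need

$$O\big(B^4s^4\epsilon^{-4}(v+\log(nsB/(\epsilon\delta)))\big)$$

observations, which is also within (7).

It remains to carry out the maximization in step 2b. For a fixed attribute the objective is additive in $E$. On a tree, dynamic programming over the nodes and the number of subtrees used finds the best term.

On a line, cut at the observed values and at the endpoints of $A_i$. Within each resulting gap the objective is a constant multiple of $Q_i$. A term containing part of a gap can therefore take all of it or none of it, without loss and without using more intervals. Dynamic programming over the gaps and cut points finds the best term.

For pure disjunctive concepts, exchange the labels and let $E$ range over single subtrees and intervals. $\square$

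As in [H86], the sample size does not depend on the trees or on the number of values. Flipping a bit is a special case of replacement noise, so Theorem 1(b) shows that the exponents of $s$ and $\epsilon$ in (7) cannot be lowered.

We now turn to wider clauses on Boolean attributes. Here the same rule fails, because many listed patterns can share an attribute, and one flip can move their total count by far more than $\sqrt L$. We repair this by thinning the list separately for each observation, treating larger shared sets of literals before smaller ones. The thinning resembles the control of codegrees in the hypergraph container method [BMS15], [ST15], but here it must be carried out without seeing the instance.

We first split one observation into independent ones, by the cloning device used in [BBH19]. Fix $\nu'\in(0,1/2)$ with

$$\big((1-\nu')/\nu'\big)^{r+2}\le(1-\nu)/\nu.$$

Let $P_0$ and $P_1$ be the laws of $r+2$ independent copies of the bits 0 and 1, each flipped with probability $\nu'$. On seeing a noisy bit $z_i$, draw from

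$$\frac{(1-\nu)P_{z_i}-\nu P_{1-z_i}}{1-2\nu}.$$

This is a probability distribution by the choice of $\nu'$, and its average over $z_i$ given $x_i$ is $P_{x_i}$. Doing this for every attribute produces copies $z^0,\dots,z^{r+1}$ that are independent given $x$ and have noise rate $\nu'$. Write $\langle T\rangle_j$ for the statistic $\hat T$ computed from copy $j$ with this rate.

Put $b=1/(1-2\nu')$ and $\kappa=(9/\nu')^r$. We use the following case of hypercontractivity [O14, Theorem 10.21]. If $X$ is a polynomial of degree at most $r$ in independent bits, each taking both values with probability at least $\nu'$, then

$$\mathbb EX^4\le\kappa\,(\mathbb EX^2)^2. \tag{8}$$

Define constants by $K_{r+1}=1$ and, for $j=r,\dots,0$,

$$W_j=(4b^2)^rK_{j+1},\qquad\tau_j=\sqrt{2^{r+1}W_j},\qquad K_j=1539\,\kappa\,(4+16\tau_j^2+W_j).$$

In particular $K_j\ge K_{j+1}$. Given a list of patterns $T_1,\dots,T_L$, let $d_S(l)$ be the number of indices $l'\le l$ with $S\subseteq T_{l'}$.

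*Algorithm 3. (credit rule for patterns of width at most $r$)*

1. Let $I_{r+1}=\{1,\dots,L\}$.
2. For $j=r,\dots,0$ do the following.
   a. For each $l$ and each $S\subseteq T_l$ with $|S|=j$, compute
   $$Y_S(l)=\sum_{l'<l,\ l'\in I_{j+1},\ S\subseteq T_{l'}}\langle T_{l'}\setminus S\rangle_j .$$
   b. Let $I_j$ consist of those $l\in I_{j+1}$ for which $Y_S(l)\le\tau_j\sqrt{d_S(l)}$ for every such $S$.
3. Put $F(T_1,\dots,T_l)=\langle T_l\rangle_{r+1}\cdot1[l\in I_0]$.

Membership of $l$ in $I_j$ depends on the list only through $T_1,\dots,T_l$, so step 3 is well defined. Also $|F|\le b^r$.

**Lemma 3.** Algorithm 3 is a credit rule with constant $\sqrt{K_0}$.

*Proof.* Fix $x$ and the list. Copy $r+1$ is independent of $I_0$, so

$$\phi_l(x)=1[x\text{ matches }T_l]\,\Pr[l\in I_0].$$

For a pattern $S$, write $d_S=d_S(L)$ and

$$N_S=\#\{l\in I_{|S|}:\ S\subseteq T_l\text{ and }x\text{ matches }T_l\setminus S\}.$$

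We show by downward induction on $j=|S|$ that, for every list,

$$\mathbb EN_S^2\le K_j\,d_S. \tag{9}$$

We may assume that $d_S\ge1$. Condition on copies $j+1,\dots,r$. They determine $I_{j+1}$ and all $N_{S'}$ with $|S'|>j$, and they are independent of copy $j$. For $S'\supseteq S$, put

$$n_{S'}(l)=\#\{l'<l:\ l'\in I_{j+1},\ S'\subseteq T_{l'},\ x\text{ matches }T_{l'}\setminus S'\}.$$

If $S'\ne S$, then $I_{j+1}\subseteq I_{|S'|}$, and so $n_{S'}(l)\le N_{S'}$.

Write the estimate of a literal $u$ from copy $j$ as $u(x)+\xi_u$. The variable $\xi_u$ has mean 0 and variance at most $b^2$. Expanding the products gives

$$Y_S(l)=n_S(l)+\sum_{S'\supsetneq S}n_{S'}(l)\prod_{u\in S'\setminus S}\xi_u .$$

Products on different sets of attributes are orthogonal, and at most $2^r$ of the products use any one set of attributes. Hence $Y_S(l)$ has conditional mean $n_S(l)$ and conditional variance at most

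$$V_S=(2b^2)^r\sum_{S'\supsetneq S}N_{S'}^2 .$$

Each listed pattern has at most $2^r$ subsets, so $\sum_{S'\supsetneq S}d_{S'}\le2^rd_S$. The induction hypothesis therefore gives

$$\mathbb EV_S\le W_j\,d_S. \tag{10}$$

When $j=r$ the sum defining $V_S$ is empty, and no hypothesis is needed.

Let $l_1<l_2<\cdots$ be the indices $l\in I_{j+1}$ such that $S\subseteq T_l$ and $x$ matches $T_l\setminus S$. Then $n_S(l_k)=k-1$. Put

$$\rho=2+4\tau_j\sqrt{d_S}+\sqrt{V_S}.$$

If $k\ge\rho$ and $l_k\in I_j$, then $Y_S(l_k)$ is at least $k/4$ below its conditional mean. By (8) and Markov's inequality, this has conditional probability at most $256\kappa\rho^4/k^4$.

Now $N_S=\sum_k1[l_k\in I_j]$, so $N_S^2\le\sum_k(2k-1)1[l_k\in I_j]$. The conditional expectation of $N_S^2$ is therefore at most

$$\rho^2+512\kappa\rho^4\sum_{k\ge\rho}k^{-3}\le513\kappa\rho^2 .$$

By (10), $\mathbb E\rho^2\le3(4+16\tau_j^2+W_j)d_S$. This proves (9).

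Taking $S=\emptyset$ gives $\sum_l\phi_l(x)=\mathbb EN_\emptyset\le\sqrt{K_0L}$, which is (C2).

For (C1), suppose that $T_l$ is the first pattern that $x$ matches, and cut the list off at $T_l$. The instance $x$ matches every $S\subseteq T_l$. Hence $n_S(l)=0$, since otherwise $x$ would match an earlier pattern. By (10), $\mathbb EY_S(l)^2\le W_{|S|}d_S(l)$, so the test for $S$ fails with probability at most $2^{-r-1}$. There are at most $2^r$ tests for the index $l$. Thus $l\in I_0$ with probability at least $1/2$. $\square$

*Proof of Theorem 1(a).* The remaining case is $M=s^2/\epsilon^2<n^r$. Run Algorithm 2 on the family of all patterns, identifying a pattern with the instances that match it, and use the credit rule of Algorithm 3. The constant $K$ and the bounds on all the statistics depend only on $r$ and $\nu$.

Step 1 estimates $O(n^r)$ means to accuracy $\Theta(\epsilon/M)$. By Hoeffding's inequality, $O(M^2\epsilon^{-2}\log(n/\delta))$ observations suffice.

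Step 2 has $O(M)=O(n^r)$ rounds. Each estimates $O(n^r)$ means to accuracy $\Theta(M^{-1/2})$ from fresh observations. Together they need $O(M^2\log(n/\delta))$ observations.

With these sample sizes, all estimates are accurate with probability at least $1-\delta$, and Lemma 2 bounds the error. The list has length $O(n^r)$ and the maximization is by enumeration, so the running time is polynomial. $\square$

## 3. Extensions

1. *Noisy labels.* Suppose that each label is also flipped, independently of everything else, with a known probability $\beta<1/2$. Our algorithms use labels only to estimate costs. If $y'$ is the observed label, replace $y$ by $(y'-\beta)/(1-2\beta)$. The estimates remain unbiased, and (1) and (7) grow by a factor $O((1-2\beta)^{-2})$.

2. *Unequal known rates.* Suppose that Boolean attribute $i$ is flipped at a known rate $\nu_i\le\nu$. Flipping it again with probability $(\nu-\nu_i)/(1-2\nu_i)$ makes its rate exactly $\nu$, so Theorem 1(a) applies unchanged.

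3. *The dual form.* Exchanging the labels gives both parts of Theorem 1 for disjunctions of at most $s$ conjunctive rules, each with at most $r$ literals.

## Conclusion

For fixed width and a known constant noise rate, and in the parameter range of Theorem 1(b), a bias toward $s$ clauses reduces the effective number of candidate clauses from $n^r$ to $M=\min\{n^r,s^2/\epsilon^2\}$. Up to logarithms, the sample size is that needed to check these candidates to accuracy $\epsilon/M$. Several questions remain.

1. What are the exact logarithmic factors? In particular, must $\log n$ multiply $s^4/\epsilon^6$?
2. What is the sample size when $s$ is below the polylogarithmic threshold in Theorem 1(b)?
3. Our constants grow quickly with $r$. What happens when the width grows with $n$?
4. Does (1) hold when the common noise rate is unknown, or for wide clauses on tree-structured and linear attributes?
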